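# Control sets with empty interior of linear systems on semisimple Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a semisimple Lie group $G$ with finite center, the control sets with nonempty interior of a linear system with open reachable set lie in right translates of a single one. We show how completely this description fails for control sets with empty interior. Let $d\geq 2$ be the dimension of the maximal flag manifold of $G$. Every continuum in $\mathbb R^{d-1}$, and every nonempty $G_\delta$ subset of $\mathbb R^{d-2}$, is homeomorphic to a control set of a linear system on $G$ with $\dim G$ inputs, open reachable set and a suitable compact convex control range. For $d\geq5$ such a system can have a control set that is not Borel. The number $d-1$ is optimal among systems that are small-time locally controllable at the identity and whose drift has trivial nilpotent part.

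## 1 Introduction

A linear control system on a Lie group has a drift that flows by automorphisms and control fields that are right-invariant. With bounded inputs it is seldom controllable, so one studies its control sets.

Ayala, Da Silva, Jouan and Zsigmond [2] did this on connected semisimple groups with finite center, assuming that the reachable set from the identity is open. They proved that each control set *with nonempty interior* lies in one of finitely many right translates of the control set $\mathcal C_1$ around the identity. If the drift has trivial nilpotent part, it equals such a translate. Recently Da Silva [7] studied linear systems whose reachable set is open at an arbitrary point, again for control sets with nonempty interior.

Control sets without interior points do occur. For linear systems in the plane one finds single points [4] or a periodic orbit [3] on the boundary of the open control set. One might therefore hope to complete the description in [2] by a short list of degenerate sets. We show that there is no such list.

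Let $d\geq2$ be the dimension of the maximal flag manifold of $G$. We fix one hyperbolic drift, take a basis of the Lie algebra as control fields, and vary only the control range, which is a compact convex neighborhood of zero. Up to homeomorphism, the following sets occur as control sets:

- every continuum in $\mathbb R^{d-1}$ (Theorem 3.4);
- every nonempty $G_\delta$ subset of $\mathbb R^{d-2}$ (Theorem 3.7).

For $d\geq 5$ we also obtain a control set that is not a Borel subset of $G$ (Theorem 3.8). If the range is convex but need not be closed, as [2] permits, every nonempty subset of $\mathbb R^{d-1}$ occurs (Proposition 3.9). The ranges depend on the prescribed set, and we claim nothing for a single input or for box constraints.

We also prove converse statements. For compact convex ranges, control sets are Suslin sets, and those containing no arc are, as $G$ varies, exactly the nonempty finite-dimensional Polish spaces containing no arc (Theorem 4.1). When the reachable set is open, every control set lies in a right translate of the *closure* of $\mathcal C_1$ (Theorem 4.2). Finally, $d-1$ cannot be replaced by $d$ for systems that are small-time locally controllable at the identity and whose drift has trivial nilpotent part (Theorem 4.3).

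Two ingredients come from elsewhere. Imposing a velocity by a quadratic penalty is the idea of Mañé's Lagrangians [12]. Using vector fields that cross a hypersurface of a flag manifold in one direction is standard for compression semigroups [8].

Section 2 collects the background. Section 3 contains the constructions and Section 4 the converse statements. Section 5 makes the construction explicit for the Möbius groups.

**Notations.** Throughout, $G$ is a connected noncompact semisimple Lie group with finite center, identity $e$ and Lie algebra $\mathfrak g$. For $V\in\mathfrak g$, the vectors $Vg$ and $gV$ are the derivatives at $t=0$ of $\mathrm e^{tV}g$ and $g\mathrm e^{tV}$. The bracket satisfies $\operatorname{Ad}(\mathrm e^V)=\mathrm e^{\operatorname{ad}V}$. A *continuum* is a nonempty compact connected metric space, and an *arc* is a homeomorphic image of $[0,1]$.

## 2 Preliminaries

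### 2.1 Control systems

Consider a smooth control-affine system with complete solutions $\phi(t,x,u)$. The controls $u\in\mathcal U$ are measurable and take values in a bounded set $\Omega\subset\mathbb R^m$ with $0\in\operatorname{int}\Omega$. Let $\mathcal A_t(x)$ be the set reachable from $x$ at time $t$, and put $\mathcal A(x)=\bigcup_{t>0}\mathcal A_t(x)$.

A *control set* is a nonempty set $D$ that is maximal with these two properties:

1. each point of $D$ has a forward trajectory contained in $D$;
2. $D\subset\operatorname{cl}\mathcal A(x)$ for all $x\in D$.

Write $x\preceq y$ if $y\in\operatorname{cl}\mathcal A(x)$. By continuity of solutions this relation is reflexive and transitive. The *class* of $x$ is $[x]=\{y:x\preceq y\preceq x\}$. An *equilibrium* is a point with a constant trajectory.

**Lemma 2.1.** *Every class is a $G_\delta$ set. The control sets are exactly the nonempty sets of the form*
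$$[x]^+=\{y:\ \phi(\mathbb R_+,y,u)\subset[x]\text{ for some }u\in\mathcal U\}.$$
*In particular, a class consisting of equilibria is a control set, and a control set containing no arc consists of equilibria.*

**Proof.** The set $\{y:x\preceq y\}$ is closed. The set $\{y:y\preceq x\}$ is the intersection of the open sets $\{y:\operatorname{dist}(x,\mathcal A(y))<1/n\}$.

The set $[x]^+$ has both defining properties, and it contains every set that has them and meets $[x]$. For the last assertion, recall that the image of a nonconstant path contains an arc. ∎

### 2.2 Semisimple theory

We refer to [11]. Let $\kappa$ be the Killing form, $\zeta$ a Cartan involution, and $|V|^2=-\kappa(V,\zeta V)$. Fix an Iwasawa decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak a\oplus\mathfrak n$ and put
$$d=\dim\mathfrak n .$$

For $H$ in the closed positive chamber, let $Z_H$ be its centralizer in $G$. It has finitely many components. Let $N_H$ and $N_H^-$ be the subgroups corresponding to the positive and negative eigenvalues of $\operatorname{ad}H$, and put $P_H=Z_HN_H$ and $P_H^-=Z_HN_H^-$. Multiplication maps each of $N_H\times P_H^-$ and $N_H^-\times P_H$ diffeomorphically onto an open dense subset of $G$. Also $\dim N_H\leq d$.

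We need the following standard fact.

**Lemma 2.2.** *Let $\alpha(H)=1$ for every simple root $\alpha$, and let $\mathfrak g^j$ be the $j$-eigenspace of $\operatorname{ad}H$. There is $F\in\mathfrak g^{-1}$ with $[F,\mathfrak g^{-j}]=\mathfrak g^{-j-1}$ for all $j\geq0$.*

**Proof.** Choose $0\neq F_\alpha\in\mathfrak g_{-\alpha}$ for each simple root and put $F=\sum F_\alpha$. We have $[\zeta F_\alpha,F_\beta]=0$ for $\alpha\neq\beta$, and the vectors $[\zeta F_\alpha,F_\alpha]$ form a basis of $\mathfrak a$. Hence some linear combination $F'$ of the $\zeta F_\alpha$ satisfies $[F',F]=2H$. Then $(2H,F',F)$ is an $\mathfrak{sl}_2$-triple, and the assertion follows from the representation theory of $\mathfrak{sl}_2$. ∎

### 2.3 Linear control systems on semisimple Lie groups

Since all derivations of $\mathfrak g$ are inner, a linear system on $G$ has the form
$$\dot g=\Big(X+\sum_{j=1}^m u_jY^j\Big)g-gX,\qquad u\in\mathcal U, \tag{$\Sigma_G$}$$
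with $X,Y^j\in\mathfrak g$. We call $X$ the drift. Its flow is $\varphi_t(g)=\mathrm e^{tX}g\mathrm e^{-tX}$, and
$$\phi(t,gh,u)=\phi(t,g,u)\varphi_t(h). \tag{1}$$

The element $X$ is a commuting sum of an elliptic, a hyperbolic and a nilpotent part. We choose the Iwasawa decomposition so that the hyperbolic part $H$ lies in the closed positive chamber. Then $\varphi_t(h)\to e$ for $h\in N_H^-$ as $t\to+\infty$, and for $h\in N_H$ as $t\to-\infty$.

Put $\mathcal A=\mathcal A(e)$, and let $\mathcal A^*$ be the corresponding set of the time-reversed system. The next statement collects Lemma 2.3, Remark 2.7 and Theorems 2.4, 3.4 and 3.5 of [2]. Item (ii) goes back to [1].

**Theorem 2.3.** *Suppose that $\mathcal A$ is open. Then $\mathcal A^*$ is open, and $\mathcal C_1=\operatorname{cl}(\mathcal A)\cap\mathcal A^*$ is a control set with $e$ in its interior. Moreover:*

*(i) If the $\varphi$-orbit of $g$ lies in $\mathcal A$, then $\mathcal Ag\subset\mathcal A$. The same holds for $\mathcal A^*$.*

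*(ii) The identity components satisfy $(P_H)_0\subset\mathcal A$ and $(P_H^-)_0\subset\mathcal A^*$.*

*(iii) Every control set with nonempty interior lies in some $\mathcal C_1l$ with $l\in Z_H$. If $X$ has trivial nilpotent part, each such translate is a control set.*

We call $\Sigma_G$ *small-time locally controllable at $e$* if $e\in\operatorname{int}\mathcal A_t(e)$ for all $t>0$. In this case $\mathcal A$ is open. We call $\Sigma_G$ *fully actuated* if the $Y^j$ form a basis of $\mathfrak g$. A fully actuated system is small-time locally controllable at $e$, since every curve $C^1$-close to the constant curve $e$ is a trajectory.

## 3 Prescribing control sets with empty interior

In this section $d\geq2$ and $k=d-1$. We take $H$ and $F$ as in Lemma 2.2, and write
$$\mathfrak n^-=\bigoplus_{j<0}\mathfrak g^j,\qquad \mathfrak p^-=\bigoplus_{j\leq0}\mathfrak g^j,\qquad P^-=P_H^-.$$

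### 3.1 A barrier in the flag manifold

Use $x\mapsto\mathrm e^xP^-$ as a chart $\mathfrak n\to G/P^-$. Each $V\in\mathfrak g$ induces a vector field $V^\#$ on $\mathfrak n$, and we write $Vf=df(V^\#)$. In particular $H^\#(x)=[H,x]$. Define
$$f(x)=\kappa(F,x)+|x|^2,\qquad M=\{x\in\mathfrak n:f(x)\leq1\}.$$
The set $M$ is a closed ball, and $\{f=0\}$ is a sphere through $0$.

**Lemma 3.1.** *There are a smooth map $\tau:\mathfrak n\to G$, with $\tau(0)=e$ and $\tau(x)\in\mathrm e^xP^-$, and a neighborhood $U\subset M$ of $0$ with the following property. Put $\theta=\tau^{-1}d\tau$ and*
$$W(a,\xi)=\operatorname{Ad}(\tau(a))\big(H+\theta_a(\xi)\big).$$
*Then for $a,\xi\in U$ and $x\in M$ we have $W(a,\xi)^\#(a)=\xi$ and*
$$(W(a,\xi)f)(x)-f(x)\ \geq\ df_a(\xi)-f(a)+\tfrac12|x-a|^2. \tag{2}$$

**Proof.** The functional $V\mapsto((\operatorname{Ad}(\mathrm e^a)V)f)(a)$ vanishes on $\mathfrak p^-$. It therefore equals $\kappa(F(a),\cdot)$ with $F(a)\in\mathfrak n^-$, and $F(0)=F$.

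By Lemma 2.2, the map $P^-\to\mathfrak n^-$, $b\mapsto\operatorname{Ad}(b)F$, is a submersion at $e$. Hence for $a$ near $0$ there is a smooth choice of $b(a)\in P^-$ with $b(0)=e$ and $\operatorname{Ad}(b(a))F=F(a)$. Using a cutoff, extend the germ of $b$ at $0$ to a smooth map $\mathfrak n\to P^-$. Put $\tau(a)=\mathrm e^ab(a)$. For $a$ near $0$ we get
$$(Vf)(a)=\kappa(\operatorname{Ad}(\tau(a))F,V)\qquad\text{for all }V\in\mathfrak g. \tag{3}$$

At the point $a$, the element $\operatorname{Ad}(\tau(a))H$ induces the zero vector, and $\operatorname{Ad}(\tau(a))\theta_a(\xi)$ induces $\xi$. This proves the first assertion. Together with (3), it also gives $df=\kappa(F,\theta)$ near $0$. Taking the exterior derivative and using the Maurer–Cartan equation, we obtain
$$\kappa(F,[\theta_a(\xi),\theta_a(\xi')])=0.$$

Fix $W=W(a,\xi)$ and differentiate (3) with $V=W$ in the direction $\xi'$. Since $[F,H]=F$,
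$$d(Wf)_a(\xi')=\kappa\big([\theta_a(\xi'),F],H+\theta_a(\xi)\big)=\kappa(F,\theta_a(\xi'))=df_a(\xi').$$
Thus $a$ is a critical point of $Wf-f$, with critical value $df_a(\xi)-f(a)$.

For $(a,\xi)=(0,0)$ this function is
$$Hf-f=\sum_{j\geq1}(2j-1)|x_j|^2,\qquad x=\sum_j x_j,\quad x_j\in\mathfrak g^j.$$
Its Hessian is at least twice the identity. For $(a,\xi)$ near $(0,0)$, the Hessian of $Wf-f$ is therefore at least the identity on the compact convex set $M$. Taylor's formula gives (2). ∎

Let $I=[-1,1]^k$, and let $B$ be the closed unit ball of $\mathbb R^k$. Identify $\ker df_0$ with $\mathbb R^k$, and let $\pi:\mathfrak n\to\mathbb R^k$ be a multiple of the orthogonal projection. Near $0$, the restriction of $\pi$ to $\{f=0\}$ has a smooth inverse $q\mapsto\hat q$. Write $\hat v$ for the image of $v$ under its differential at $q$. We take the multiple so large that $\hat q$ and $\hat v$ are defined and lie in $U$ for all $(q,v)\in I\times B$. Put
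$$\sigma(q)=\tau(\hat q),\qquad W_{q,v}=W(\hat q,\hat v).$$
Then $\sigma:I\to G$ is a smooth embedding.

Fix $a_*\in U$ with $f(a_*)<0$, and put $W_*=W(a_*,0)=\operatorname{Ad}(\tau(a_*))H$. By (2), there are $\gamma>0$ and a closed ball $\mathcal W\subset\mathfrak g$ centered at $W_*$ such that $Vf-f\geq\gamma$ on $M$ for all $V\in\mathcal W$.

### 3.2 The system associated with a plan

A *plan* is a nonempty compact set $\mathcal K\subset I\times B\times[0,\frac12]$. The entries of a triple $(q,v,c)\in\mathcal K$ are its position, velocity and cost. The *base* $K$ of the plan is the set of positions of its triples of cost zero. Put
$$V_{q,v,c}=(1-c)W_{q,v}+cW_*,\qquad \mathcal V=\operatorname{conv}\big(\mathcal W\cup\{V_{q,v,c}:(q,v,c)\in\mathcal K\}\big),$$
and consider the system
$$\dot g=V(t)g-gH,\qquad V(t)\in\mathcal V. \tag{$\Sigma_{\mathcal K}$}$$

Left translation by $\tau(a_*)^{-1}$ turns $\Sigma_{\mathcal K}$ into a fully actuated linear system with drift $H$. Its range $\Omega=\operatorname{Ad}(\tau(a_*))^{-1}\mathcal V-H$ is a compact convex neighborhood of $0$. It is therefore enough to construct control sets of $\Sigma_{\mathcal K}$.

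**Lemma 3.2.** *For all $T,\varepsilon>0$ there is $c(T,\varepsilon)>0$, independent of the plan, with the following property. Let $q:[0,T']\to I$ be piecewise $C^1$ with $T'\leq T$, and suppose that $(q,\dot q,c)\in\mathcal K$ almost everywhere for a constant $c\leq c(T,\varepsilon)$. Then $\mathcal A(\sigma(q(0)))$ meets the $\varepsilon$-ball around $\sigma(q(T'))$. If $c=0$, then $\sigma(q(t))$ is a trajectory.*

**Proof.** We have $W_{q,v}\sigma(q)-\sigma(q)H=d\sigma_q(v)$. So $\sigma(q(t))$ solves the equation with $V=W_{q,\dot q}$, and it stays in the compact set $\sigma(I)$. The admissible control $V_{q,\dot q,c}$ differs from $W_{q,\dot q}$ by $O(c)$, uniformly in the path. Gronwall's inequality finishes the proof. ∎

For the converse we need a notion of approximately following a plan. An *$\varepsilon$-path* is a Lipschitz curve $p:[0,T]\to\mathbb R^k$ for which there is an integrable function $r\geq0$ with two properties. First,
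$$R(t):=\int_0^tr\ \leq\ \varepsilon\,\mathrm e^{-(T-t)/2}\qquad\text{for }0\leq t\leq T. \tag{4}$$
Second, for almost every $t$ there are finitely many $(q_i,v_i,c_i)\in\mathcal K$ and weights $\lambda_i>0$ with sum $1$ such that
$$\Big|\dot p(t)-\sum_i\lambda_iv_i\Big|+\sum_i\lambda_i\big(|p(t)-q_i|+c_i\big)\leq r(t). \tag{5}$$
The triples and weights need not depend measurably on $t$.

**Lemma 3.3 (Main Lemma).** *Let $p_0\in K$.*

*(i) The class $[\sigma(p_0)]$ is contained in $\sigma(K)$.*

*(ii) Let $p_1\in K$ and $\sigma(p_0)\preceq\sigma(p_1)$. For every $\varepsilon>0$ there is an $\varepsilon$-path that starts at $p_0$, stays within $\varepsilon$ of $K$, and ends within $\varepsilon$ of $p_1$.*

*(iii) A trajectory that starts at $\sigma(p_0)$ and stays in its class has the form $\sigma(p(t))$, where $p$ is a $0$-path on each $[0,T]$. Its control satisfies $(V(t)f)(\hat p(t))=0$ almost everywhere.*

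**Proof.** **Step 1: pointwise estimates.** Since $f(\hat q)=0$ and $df_{\hat q}(\hat v)=0$, inequality (2) gives
$$(V_{q,v,c}f)(x)-f(x)\geq\tfrac14|x-\hat q|^2+\gamma c\qquad\text{for }x\in M. \tag{6}$$
For $x\in M$ and $V\in\mathcal V$ we can therefore define
$$s(x,V)=\big((Vf)(x)-f(x)\big)^{1/2},\qquad \Delta(x,V)=\operatorname{Ad}(\tau(x))^{-1}V-\theta_x(V^\#(x))-H.$$
Here $\Delta(x,V)\in\mathfrak p^-$, because $V$ and $\operatorname{Ad}(\tau(x))\theta_x(V^\#(x))$ induce the same vector at $x$.

For $V=V_{q,v,c}$, the smooth expressions $\pi V^\#(x)-v$ and $\Delta(x,V)$ vanish when $x=\hat q$ and $c=0$. By (6) and compactness there is a constant $C$ with
$$|x-\hat q|+|\pi x-q|+c+|\pi V^\#(x)-v|+|\Delta(x,V)|\leq Cs(x,V). \tag{7}$$
For $V\in\mathcal W$ we have $s\geq\sqrt\gamma$. After enlarging $C$, inequality (7) thus holds for these $V$ with any triple of $\mathcal K$.

Every $V\in\mathcal V$ is a finite convex combination of elements of these two kinds. The maps $V^\#$ and $\Delta$ are affine in $V$, and $s$ is concave in $V$. So for each $x\in M$ and $V\in\mathcal V$ there are triples and weights with
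$$\sum_i\lambda_i\big(|x-\hat q_i|+|\pi x-q_i|+c_i\big)+\Big|\pi V^\#(x)-\sum_i\lambda_iv_i\Big|+|\Delta(x,V)|\leq Cs(x,V). \tag{8}$$

**Step 2: a monotone function.** Put $y(g)=\min\{f(x),1\}$ if $g\in\mathrm e^xP^-$, and $y(g)=1$ if $gP^-$ is outside the chart. This function is continuous because $M$ is compact. Along a trajectory, $\dot y=y+s^2$ wherever $y<1$. Hence $y$ is nondecreasing along trajectories that start in $\{y\geq0\}$. It follows that $y=0$ on $[\sigma(p_0)]$.

**Step 3: estimates along a trajectory.** Take a trajectory from $\sigma(p_0)$ with $y(T)<1$. Write it as $\tau(x(t))\beta(t)$ with $\beta(t)\in P^-$, so that $\dot x=V^\#(x)$ and $\beta(0)=e$. We have $y(t)=\int_0^t\mathrm e^{t-t'}s^2\,dt'$. By the Cauchy–Schwarz inequality,
$$\int_0^ts\leq y(t)^{1/2}\leq y(T)^{1/2}\mathrm e^{-(T-t)/2}.$$
By (8), the curve $p=\pi x$ is a $Cy(T)^{1/2}$-path, with $r=Cs$.

The function $\chi(x)=\min\{|x-\hat q|+c:(q,v,c)\in\mathcal K\}$ is $1$-Lipschitz and vanishes exactly on $\hat K=\{\hat q:q\in K\}$. By (8), $\chi(x(t))\leq Cs$. Since $\dot x$ is uniformly bounded and $\chi(x(0))=0$,
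$$\chi(x(t))^2\leq2\int_0^t\chi(x)|\dot x|\leq C'y(T)^{1/2}, \tag{9}$$
where $C'$ is independent of the trajectory and of $T$.

Finally, $\dot\beta=(H+\Delta)\beta-\beta H$. The curve $\mathrm e^{(T-t)H}\beta(t)\mathrm e^{-(T-t)H}$ joins $e$ to $\beta(T)$ and has right logarithmic derivative $\operatorname{Ad}(\mathrm e^{(T-t)H})\Delta$. This has norm at most $|\Delta|$, since $\Delta\in\mathfrak p^-$. In the right-invariant metric we get
$$\operatorname{dist}(e,\beta(T))\leq Cy(T)^{1/2}. \tag{10}$$

**Step 4: conclusion.** Let $\sigma(p_0)\preceq g$ and $y(g)=0$. For trajectories whose endpoints tend to $g$, we have $y(T)\to0$. By (9), their curves $x(t)$ approach $\hat K$ uniformly. By (10), $\beta(T)\to e$. Hence $g\in\sigma(K)$. This proves (i), and the curves $\pi x$ prove (ii). In case (iii) we have $y\equiv0$, so $s=0$ almost everywhere, and the assertion follows from (i) and Step 3. ∎

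### 3.3 Continua

**Theorem 3.4.** *Let $d\geq2$. Every continuum in $\mathbb R^{d-1}$ is homeomorphic to a control set of a fully actuated linear system on $G$ with drift $H$ and compact convex range. If $d\geq3$, a single such system has a homeomorphic copy of every continuum in $\mathbb R^{d-2}$ among its control sets.*

**Proof.** Let $K\subset I$ be nonempty and compact. We construct a plan for which $\sigma$ maps each connected component of $K$ onto a control set.

Let $K_n$ be the union of the closed dyadic cubes of side $2^{-n}$ in $I$ that meet $K$. Choose $T_n$ so that any two points of a component of $K_n$ are joined in $K_n$ by a polygonal path of length at most $T_n$. Put $c_n=\min\{2^{-n},c(T_n,1/n)\}$ and
$$\mathcal K=(K\times B\times\{0\})\cup\bigcup_{n\geq1}(K_n\times B\times\{c_n\}).$$
This is a plan with base $K$, and $\sigma(K)$ consists of equilibria.

If $p_0,p_1$ lie in one component of $K$, they lie in one component of each $K_n$. Lemma 3.2 then gives $\sigma(p_0)\preceq\sigma(p_1)$. If they lie in different components, they are separated by a partition of $K$ into two compact sets. Lemma 3.3(ii) then excludes $\sigma(p_0)\preceq\sigma(p_1)$. By Lemma 3.3(i), the images of the components are classes, and by Lemma 2.1 they are control sets. After rescaling, this proves the first assertion.

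The subcontinua of $[-1,1]^{k-1}$ form a compact metric space under the Hausdorff distance. This space is the image of the Cantor set under a continuous map $t\mapsto K^t$. The set $K=\bigcup_tK^t\times\{t\}$ is compact, and its components are the sets $K^t\times\{t\}$. This proves the second assertion. ∎

### 3.4 Disconnected and non-Borel control sets

Let $d\geq3$, and write points of $\mathbb R^k$ as $(z,w)\in\mathbb R^{k-1}\times\mathbb R$. In the next plan, $z$ may move freely but very slowly on certain levels $w=w_n$. By (4), such slow motion is useful only if the level was reached with an extremely small error. We arrange that this is possible infinitely often precisely when $z$ belongs to a prescribed $G_\delta$ set.

Fix the following data:

- a connected finite union $S\subset[-1,1]^{k-1}$ of compact convex polyhedra;
- a nonempty $G_\delta$ set $E\subset S$;
- a compact, possibly empty, set $\mathcal K_0$ of pairs $(z,v)$ with $z\in[-1,1]^{k-1}$ and $|v|\leq1$.

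Choose $\ell$ so that any two points of $S$ are joined in $S$ by a polygonal path of length at most $\ell$.

**Lemma 3.5.** *There are nonempty compact sets $E_n\subset\operatorname{cl}E$ and numbers $\delta_n\leq1/16$ decreasing to $0$ such that each $z\in E$ lies in $E_n$ for infinitely many $n$, while each $z\notin E$ satisfies $\operatorname{dist}(z,E_n)\geq3\delta_n$ for all large $n$.*

**Proof.** Write $E=\bigcap_jU_j$ with decreasing bounded open sets $U_j$. Let $\psi_j$ be the minimum of $1$ and the distance to the complement of $U_j$. Enumerate by $n$ the pairs $(j,i)$, $i\geq0$, for which
$$E_n=\{z\in\operatorname{cl}E:2^{-i-1}\leq\psi_j(z)\leq2^{-i}\}$$
is nonempty. Choose positive $\delta_n\leq2^{-i-4}$ decreasing to $0$. A point of $E$ lies in such a set for every $j$.

If $\operatorname{dist}(z,E_n)<3\delta_n$, then $2^{-i-2}<\psi_j(z)<2^{-i+1}$. This forces $z\in U_j$ and leaves at most three values of $i$. A point outside $E$ lies in only finitely many $U_j$. ∎

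Put $w_n=8^{-n}$ and $c_0=1/2$. For $n\geq1$ define successively
$$\mu_n=\min\{c_{n-1},\delta_n,w_n/8\},\qquad \rho_n=\mu_nw_n/4,\qquad L_n=2\log(1/\rho_n),$$
$$\eta_n=w_n\delta_n/L_n,\qquad c_n=\min\{c_{n-1}/2,\ c(1+\ell/\eta_n,1/n)\}.$$
Then $L_n\geq n$ and $\eta_n\leq w_n/2$, and both $\eta_n$ and $c_n$ decrease to $0$. Let $\mathcal K$ consist of the following triples.

| Type | Position | Velocity | Cost |
|---|---|---|---|
| rest | $(z,0)$, $z\in S$ | $0$ | $0$ |
| extra, for $(z,v)\in\mathcal K_0$ | $(z,0)$ | $(v,0)$ | $0$ |
| lift $n$ | $(z,w)$, $z\in E_n$, $0\leq w\leq w_n$ | $(0,w_n)$ | $c_n$ |
| slide $n$ | $(z,w_n)$, $z\in S$ | $(v,0)$, $\lvert v\rvert\leq\eta_n$ | $c_n$ |

As $n\to\infty$, lifts and slides accumulate only on rest triples. So $\mathcal K$ is a plan, and its base lies in $\{w=0\}$. We abbreviate $\sigma(z,0)$ to $\sigma(z)$.

**Lemma 3.6.** *(i) If $z_0\in E$ and $z_1\in S$, then $\sigma(z_0)\preceq\sigma(z_1)$.*

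*(ii) Let $\Lambda\subset\mathbb R^{k-1}$ be closed, and assume that*

- *$\operatorname{dist}(\Lambda,E_n)\geq3\delta_n$ for all $n\geq n_0$, for some $n_0\geq1$;*
- *$\Lambda+\mathbb R_+v\subset\Lambda$ whenever $(z,v)\in\mathcal K_0$ and $\operatorname{dist}(z,\Lambda)<1/2$.*

*If $z_0\in\Lambda\cap S$, $z_1\in S$ and $\sigma(z_0)\preceq\sigma(z_1)$, then $z_1\in\Lambda$.*

**Proof.** (i) Suppose $z_0\in E_n$. Lift $n$ leads from $(z_0,0)$ to $(z_0,w_n)$ in time $1$. Slide $n$ then leads to $(z_1,w_n)$ in time at most $\ell/\eta_n$. By Lemma 3.2, $\mathcal A(\sigma(z_0))$ comes within $1/n$ of $\sigma(z_1,w_n)$. This holds for infinitely many $n$, which proves (i).

(ii) Let $p=(z,w)$ be an $\varepsilon$-path on $[0,T]$ starting at $(z_0,0)$, with $\varepsilon\leq1$. Put
$$h(t)=\min\{\operatorname{dist}(z(t),\Lambda),1/4\}.$$
Let $t_n$ be the first time at which $w=w_n/2$, or $T$ if there is no such time. Then $t_{n+1}\leq t_n$.

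**Step 1: horizontal motion.** Consider (5) at a time $t<t_n$ with $h(t)<1/4$. Rest triples and lifts have no horizontal velocity. The other triples behave as follows.

- Extra triples at distance less than $1/2$ from $\Lambda$ have velocities whose nonnegative combinations do not increase the distance to $\Lambda$.
- The remaining extra triples satisfy $|v_i|\leq1\leq4|p-q_i|$.
- Slides of index $j\leq n$ satisfy $|v_i|\leq w_j/2\leq|p-q_i|$.
- Slides of index $j>n$ satisfy $|v_i|\leq\eta_{n+1}$.

Also $\dot h=0$ almost everywhere on $\{h=1/4\}$. Hence $\dot h\leq4r+\eta_{n+1}$ almost everywhere on $[0,t_n]$, for every $n$. In particular $\dot h\leq4r+\eta_j$ on $[t_j,t_{j-1}]$, and $\dot h\leq4r$ on $[0,\lim t_j]$. Integration gives
$$h(t)\leq4R(t_n)+\sum_{j>n}\eta_j(T-t_j)\qquad\text{for }t\leq t_n. \tag{11}$$

**Step 2: the levels are reached late.** We prove by downward induction that
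$$T-t_n\leq L_n\qquad\text{for all }n\geq n_0. \tag{12}$$
This is clear for $n\geq T$. Let $n\geq n_0$, and assume (12) for all larger indices. Since $\sum_{j>n}\eta_jL_j\leq\delta_n$, inequality (11) yields
$$h\leq4R(t_n)+\delta_n\qquad\text{on }[0,t_n]. \tag{13}$$
We claim that
$$w(t_n)=w_n/2\quad\Longrightarrow\quad R(t_n)\geq\rho_n. \tag{14}$$

Suppose that $w(t_n)=w_n/2$ and $R(t_n)<\rho_n$. Then $h\leq2\delta_n<1/4$ on $[0,t_n]$, so $\operatorname{dist}(z(t),E_n)\geq\delta_n$ there. Let $t'<t_n$ be the last time before $t_n$ at which $w=w_n/4$. On $[t',t_n]$, every lift $(q,v,c)$ satisfies $|p-q|+c\geq\mu_n$. Indeed:

- a lift of index less than $n$ costs at least $c_{n-1}$;
- a lift of index $n$ is at horizontal distance at least $\delta_n$;
- a lift of index greater than $n$ is at vertical distance at least $w_n/8$.

Only lifts have vertical velocity, so (5) gives $\dot w\leq r/\mu_n$ on $[t',t_n]$. Thus $w_n/4\leq R(t_n)/\mu_n$, which means $R(t_n)\geq\rho_n$. This contradiction proves (14).

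By (14) and (4), either $t_n=T$ or $\rho_n\leq\mathrm e^{-(T-t_n)/2}$. In both cases (12) holds for $n$. The induction is complete, and (13) and (14) hold for every $n\geq n_0$.

**Step 3: conclusion.** Fix $n\geq n_0$ and $0<\varepsilon<\rho_n$. By Lemma 3.3(ii), we may take the path to end within $\varepsilon$ of $(z_1,0)$. Since $R\leq\varepsilon$, statement (14) forces $t_n=T$. By (13),
$$\min\{\operatorname{dist}(z_1,\Lambda),1/4\}\leq5\varepsilon+\delta_n.$$
Letting $n\to\infty$ gives $z_1\in\Lambda$. ∎

**Theorem 3.7.** *Let $d\geq2$. Every nonempty $G_\delta$ subset of $\mathbb R^{d-2}$ is homeomorphic to a control set of a fully actuated linear system on $G$ with drift $H$ and compact convex range.*

**Proof.** For $d=2$ the set is a point, and Theorem 3.4 applies. For $d\geq3$, we may assume that the set $E$ lies in $S=[-1,1]^{k-1}$. Take $\mathcal K_0=\emptyset$.

By Lemma 3.6(i), $\sigma(E)$ lies in one class. By Lemma 3.3(i), this class lies in $\sigma(S)$. For $z_0\in S\setminus E$, Lemma 3.5 allows us to apply Lemma 3.6(ii) with $\Lambda=\{z_0\}$. This shows that $\sigma(z_0)$ is not in the class. So $\sigma(E)$ is a class of equilibria, hence a control set. ∎

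Classes are always $G_\delta$ sets. The passage from $[x]$ to $[x]^+$ is a projection, and the next result shows that it can leave the Borel sets.

**Theorem 3.8.** *If $d\geq5$, some fully actuated linear system on $G$ with drift $H$ and compact convex range has a control set that is not Borel.*

**Proof.** Choose a $G_\delta$ set $E'\subset[0,1]^2$ whose projection $A$ to the first coordinate is not Borel [10, 14.2 and 14.3]. We work in $\mathbb R^3\subset\mathbb R^{k-1}$. Let $S$ be the union of the faces $z_3=1$, $z_3=-1$ and $z_1=-1$ of $[-1,1]^3$. Put $E=E'\times\{1\}$.

Choose a smooth function $\omega:[-1,1]\to[0,1]$ equal to $0$ on $[-1,0]$ and to $1$ on $[\frac12,1]$. For $a,b\in[0,1]$ define
$$z^{a,b}(t)=(a,\omega(t)b,t),\qquad -1\leq t\leq1.$$
Let $\mathcal K_0$ consist of all pairs $(z^{a,b}(t),\nu\dot z^{a,b}(t))$, where $\nu>0$ is so small that these velocities have norm at most $1$. By Lemma 3.6(i), the equilibria in $\sigma(E)$ belong to one control set $D$. We show that for $a\in[0,1]$,
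$$\sigma\big((a,0,0)\big)\in D\quad\Longleftrightarrow\quad a\in A. \tag{15}$$
Since $\sigma$ is continuous, this proves the theorem.

Suppose $(a,b)\in E'$. The point $(a,0,-1)$ lies in $S$, so its image under $\sigma$ is approximately reachable from $\sigma(E)$. By Lemma 3.2, the curve $\sigma(z^{a,b}(\nu t))$ is a trajectory. It starts at that image, passes through $\sigma((a,0,0))$, and ends at an equilibrium in $\sigma(E)$. By Lemma 2.1 it lies in $D$.

Conversely, suppose $\sigma((a,0,0))\in D$. By Lemma 3.3(iii), there is a $0$-path $(z(t),0)$ with $z(0)=(a,0,0)$ and $\sigma(z(t))\in D$ for all $t\geq0$. Until $z$ meets $S$, only extra triples located at $z(t)$ can occur in (5). So $\dot z_1=0$ and $\dot z_3=\nu$, and $z(1/\nu)=(a,b,1)$ for some $b\in[0,1]$.

Assume $(a,b)\notin E'$, and let $\Lambda=\{(a,b)\}\times[1,\infty)$. Since $E_n\subset\{z_3=1\}$, we have
$$\operatorname{dist}(\Lambda,E_n)=\operatorname{dist}((a,b,1),E_n)\geq3\delta_n$$
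for large $n$. A pair in $\mathcal K_0$ at distance less than $1/2$ from $\Lambda$ has velocity $(0,0,\nu)$. Thus Lemma 3.6(ii) applies. As $\Lambda\cap E=\emptyset$, no point of $\sigma(E)$ is approximately reachable from $\sigma((a,b,1))\in D$. This is a contradiction, so $a\in A$. ∎

The systems in [2] are not required to have a closed range. Without closedness, no topological restriction remains in dimension $d-1$.

**Proposition 3.9.** *Let $d\geq2$. Every nonempty subset of $\mathbb R^{d-1}$ is homeomorphic to a control set of a fully actuated linear system on $G$ with drift $H$ and bounded convex range.*

**Proof.** We may assume that the set $E$ lies in $I$. For the plan $I\times B\times\{0\}$, Lemmas 3.2 and 3.3 show that $\sigma(I)$ is a class. Replace $\mathcal V$ by
$$\mathcal V'=\operatorname{conv}\big(\operatorname{int}\mathcal V\cup\{W_{q,0}:q\in E\}\big).$$
This does not change $\preceq$, because a control $V(t)\in\mathcal V$ is a uniform limit of controls $(1-c)V(t)+cW_*\in\operatorname{int}\mathcal V$.

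By (6), the linear functional $V\mapsto(Vf)(\hat p)$ is nonnegative on $\mathcal V$. It is positive on $\operatorname{int}\mathcal V$ and at $W_{q,0}$ for $q\neq p$. So it vanishes at $V\in\mathcal V'$ only if $p\in E$ and $V=W_{p,0}$. By Lemma 3.3(iii), the trajectories for $\mathcal V'$ that stay in $\sigma(I)$ are exactly the constant ones in $\sigma(E)$. Now apply Lemma 2.1. ∎

## 4 Restrictions on arbitrary control sets

We return to a general system $\Sigma_G$, with $H$ the hyperbolic part of its drift. Recall that a *Polish space* is separable and completely metrizable, and that a *Suslin set* is a continuous image of a Polish space.

**Theorem 4.1.** *If $\Omega$ is compact and convex, every control set of $\Sigma_G$ is a Suslin set, and every control set containing no arc is a $G_\delta$ set.*

*Consequently, a nonempty space containing no arc is homeomorphic to a control set of such a system, on some $G$, if and only if it is a finite-dimensional Polish space. The system can then be taken fully actuated.*

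**Proof.** The space $\mathcal U$ is compact and metrizable in the weak* topology, and $\phi$ is continuous [6, Chapter 4]. A trajectory joining two points of a class stays in that class. Hence $[g]^+$ is the projection of the $G_\delta$ set
$$\{(h,u)\in G\times\mathcal U:\ \phi(n,h,u)\in[g]\text{ for }n=0,1,2,\dots\},$$
so it is Suslin. If $[g]^+$ contains no arc, it is the intersection of $[g]$ with the closed set of equilibria. It is then a $G_\delta$ set.

The Polish subspaces of a Polish space are exactly its $G_\delta$ subsets [10, 3.11]. Moreover, a finite-dimensional separable metric space embeds in a Euclidean space [9, Chapter V]. The last assertion thus follows from Theorem 3.7. ∎

The next result extends the first part of Theorem 2.3(iii) to all control sets. Its first step adapts the contraction argument of [2, Lemma 3.3].

**Theorem 4.2.** *If $\mathcal A$ is open, every control set $D$ lies in $\operatorname{cl}(\mathcal C_1)l$ for some $l\in Z_H$.*

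**Proof.** Let $l\in Z_H$. By Theorem 2.3, the set $\mathcal Al$ is invariant under right multiplication by $(P_H)_0$. Since $\varphi_t(l)\in l(Z_H)_0$, formula (1) shows that it is also forward invariant for $\Sigma_G$. Similarly, $\mathcal A^*l$ is right $(P_H^-)_0$-invariant and backward invariant.

**Step 1.** Let $g\in D$. By staying in $D$ for a long time and then returning approximately, we find $t_n\to\infty$ and $u_n$ with $g_n=\phi(t_n,g,u_n)\to g$.

Since $gN_H^-P_H$ meets $\mathcal A$, there are $h\in N_H^-$ and $l\in Z_H$ with $gh\in\mathcal Al$. By (1), the points $g_n\varphi_{t_n}(h)$ lie in $\mathcal Al$. They tend to $g$, so $g\in\operatorname{cl}(\mathcal Al)$.

Likewise $gh'\in\mathcal A^*l'$ for some $h'\in N_H$ and $l'\in Z_H$. For large $n$ we have $g_nh'\in\mathcal A^*l'$, and backward invariance gives $g\varphi_{-t_n}(h')\in\mathcal A^*l'$. So $g\in\operatorname{cl}(\mathcal A^*l')$.

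As $D\subset\operatorname{cl}\mathcal A(g)\subset\operatorname{cl}(\mathcal Al)$, one element $l$ serves for all points of $D$.

**Step 2.** Take $a_n\in\mathcal Al$ and $b_n\in\mathcal A^*l'$ tending to $g$. For large $n$, write $a_n^{-1}b_n=p_nh_n$ with $p_n\in(P_H)_0$ and $h_n\in N_H^-$, both tending to $e$. The points $a_np_n=b_nh_n^{-1}$ lie in $\mathcal Al\cap\mathcal A^*l'$ and tend to $g$.

It remains to show that $\mathcal A^*l'=\mathcal A^*l$. Take $al\in\mathcal A^*l'$ with $a=\phi(t,e,u)$. Running $u$ backward gives $\varphi_{-t}(l)\in\mathcal A^*l'$. So $\mathcal A^*$ contains the $\varphi$-invariant set $z(Z_H)_0$, where $z=ll'^{-1}$. By Theorem 2.3(i), $\mathcal A^*z\subset\mathcal A^*$. A positive power of $z$ lies in $(Z_H)_0$, so equality holds. Therefore $g\in\operatorname{cl}(\mathcal A\cap\mathcal A^*)l$. ∎

The closure cannot be omitted. For the systems of Section 3, each $\mathcal C_1l$ is itself a control set, so it is disjoint from the control sets constructed there.

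Finally, we show that the dimension in Theorem 3.4 is optimal in a class that contains all the systems of Section 3.

**Theorem 4.3.** *Let $\Sigma_G$ be small-time locally controllable at $e$, and let its drift have trivial nilpotent part. Then every compact control set $D$ containing no arc embeds locally in $\mathbb R^{d-1}$. If $d\geq2$, there is a continuum in $\mathbb R^d$ that is not homeomorphic to a control set of any such system on $G$.*

**Proof.** **Step 1.** By Theorem 4.2, $D\subset\operatorname{cl}(\mathcal C_1)l$. By Theorem 2.3(iii), $D$ is disjoint from $\mathcal C_1l$. Hence $D\subset\partial O$, where $O=\mathcal A^*l$.

Let $g\in\operatorname{cl}O$ and $t>0$. The set $\mathcal A_t(\varphi_{-t}(g))=\mathcal A_t(e)g$ is a neighborhood of $g$, so it meets $O$. Backward invariance gives $\varphi_{-t}(g)\in O$.

Put $Q=(P_H^-)_0$. Since $OQ=O$, each orbit of the flow induced by $\varphi$ on $G/Q$ lies in $(\partial O)/Q$ at no more than one time. In particular, this flow has no fixed point there. We have $\dim G/Q\leq d$. A flow box therefore gives, near any point of $D$, a continuous map $\Psi$ into $\mathbb R^{d-1}$ such that, for $g,h\in D$,
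$$\Psi(g)=\Psi(h)\quad\Longrightarrow\quad g^{-1}h\in Q.$$

**Step 2.** Let $g,h\in D$ with $g^{-1}h\in Q$. Write $h=gnz$ with $n\in N_H^-$ and $z\in Z_H$. Both $g$ and $h$ are equilibria. By (1), the control that fixes $g$ moves $h$ along $g\varphi_t(nz)$.

On $Z_H$, the flow $\varphi$ is conjugation by a relatively compact one-parameter group, because the nilpotent part is trivial. So this trajectory accumulates at $gz$ as $t\to\infty$. Also $gz=h\,(z^{-1}n^{-1}z)$, and the control that fixes $h$ drives this point asymptotically to $h$. Hence the whole trajectory lies in $[h]$, and thus in $D$. As $D$ contains no arc, the trajectory is constant. This means that $\varphi$ fixes $g^{-1}h$.

By (1), right translation by a fixed point of $\varphi$ permutes the control sets. So $g^{-1}h$ belongs to the closed subgroup $\Gamma_D=\{x\in G:Dx=D\}$. This subgroup is discrete, since $g\Gamma_D\subset D$ contains no arc. Hence $\Psi$ is injective on a small compact neighborhood in $D$, which proves the first assertion.

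**Step 3.** Let $d\geq2$. A subset of $\mathbb R^{d-1}$ containing no arc has empty interior, so its topological dimension is at most $d-2$ [9, Chapter IV]. By the sum theorem [9, Chapter III], $\dim D\leq d-2$.

Bing [5] constructed a hereditarily indecomposable continuum of dimension $d-1$ in $\mathbb R^d$. Such a continuum contains no arc, so it is not homeomorphic to any of these control sets. ∎

**Remark 4.4.** We do not claim that the number $d-2$ in Theorem 3.7 or the condition $d\geq5$ in Theorem 3.8 is optimal.

## 5 Example

Let $G=\mathrm{SO}_0(n+1,1)$, $n\geq2$, acting on $G/P^-=\mathbb R^n\cup\{\infty\}$ by Möbius transformations. Here $d=n$, and $H$ generates the dilations centered at $0$. Choose $F$ so that $\kappa(F,x)=2x_1$. In the coordinate $\xi=x+e_1$ we have $f=|\xi|^2-1$.

For unit vectors $a$ near $e_1$, choose smoothly a rotation $R_a$ of the $\xi$-space with $R_ae_1=a$ and $R_{e_1}=\mathrm{id}$. Rotations preserve $f$, so (3) holds on the sphere with $\tau=R_a$. For a vector $v$ tangent to the sphere at $a$, the corresponding control is
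$$W^\#(\xi)=\xi-a+A\xi,\qquad A=dR_a(v)R_a^{-1}.$$
Since $A$ is skew-symmetric, we get the exact identity
$$Wf-f=|\xi-a|^2.$$
This control moves the point $a$ along the unit sphere with velocity $v$, and pushes every other point of the sphere outward. A plan records which of these motions are allowed, and with how much additional outward push.

Both $\mathrm{SO}_0(4,1)$ and $\mathrm{Sl}(3,\mathbb R)$ have $d=3$. On either group, fully actuated systems with compact convex range realize the Mandelbrot set, the pseudo-arc, a pair of points, the Cantor set and the irrational numbers as control sets, up to homeomorphism. By Theorem 4.1, they never realize the rational numbers. On $\mathrm{SO}_0(6,1)$ and $\mathrm{Sl}(4,\mathbb R)$, such systems can have control sets that are not Borel.

**Remark 5.1.** For a classical system $\dot x=Ax+Bu$ with convex range, a control set containing no arc is a single point. Indeed, let $x,y$ be equilibria in it. Convex combinations of trajectories give $x\preceq(1-t)x+ty\preceq y$ for $0\leq t\leq1$. These points are equilibria, so the whole segment lies in the control set.
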